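\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Step}[1]{\par\medskip\noindent\textbf{#1}\ }
\def\indep{{\,\perp\!\!\!\perp\,}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\P{\mathrm{pr}}
\def\Var{\mathrm{Var}}
\def\FDR{\mathrm{FDR}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\1{\mathbb{I}}

\title{Controlling the False Discovery Rate via Prediction Error:\\ A Sharp Trade-off for Model-Agnostic Selection}
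\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one fitted prediction model be turned into a list of relevant covariates with false discovery rate (FDR) control, when the covariate distribution is unknown? The agent-X method of Wen, Ren and Zou does so asymptotically, if the fit converges faster than $n^{-1/4}$ and many signals are strong. We remove both requirements under a nonparametric nondegeneracy condition on the covariates. For tree ensembles and other fits of bounded interaction order, the importance assigned to all null variables together is at most a dimension-free multiple of the excess risk $r$. A water-filling threshold converts this into finite-sample FDR control at level $\alpha$. For a regression function of the same order, the unselected variables have total importance of order $r/\alpha$ up to sampling error, which is optimal. A second procedure is valid for \emph{every} learner and \emph{every} conditional law of the response, when the covariates are an arbitrary vector plus $\cN(0,\lambda I)$ noise, with second moment matrix at most $\bar\lambda I$. For a consistent learner and noise variance $\sigma^2$, the sum of squared average slopes that it misses is asymptotically at most a uniform variable on $[0,(1/\lambda-1/\bar\lambda)\sigma^2/\alpha]$. No valid procedure improves this constant. The same class contains models in which no single signal can be tested with nontrivial power, yet the procedure discovers nearly all of them.
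\end{abstract}

\section{Introduction}\label{sec:intro}

Boosted trees, random forests and neural networks are now standard instruments of empirical science. Once such a model predicts well, the investigator wants to know which covariates are responsible, and how many of those reported are spurious.

Let $Y$ be a response and $X=(X_1,\ldots,X_p)^\T$ a vector of covariates. The null set is $\cH_0=\{j\in[p]:Y\indep X_j\mid X_{-j}\}$, its complement is $\cH_1$, and $p_1=|\cH_1|$. We seek a selected set $\cA$ whose false discovery rate~\cite{BH},
\[
\FDR=E\left(\frac{|\cA\cap\cH_0|}{1\vee|\cA|}\right),
\]
is at most $\alpha$, and which leaves out as little as possible.

Some assumption is unavoidable, because conditional independence cannot be tested over all continuous distributions~\cite{SP}. Most guarantees for black-box learners therefore rest on a \emph{covariate model}. Model-X knockoffs require the law of $X$ to be known~\cite{MX} or accurately estimated~\cite{BCS}, and semi-knockoffs are exact when oracle samplers are available~\cite{semi}. Doubly robust tests~\cite{SP,PCM,tPCM} require the product of two estimation errors to be $o(n^{-1/2})$. For a single functional and black-box fits, such product terms cannot in general be removed~\cite{BKW}, although access to the learner's function class can reduce them~\cite{Gu}.

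Wen, Ren and Zou~\cite{MAS} proposed a route that needs \emph{no covariate model}. They fit $f^*(x)=E(Y\mid X=x)$ and evaluate the fit at $X^j=(X_{-j},\tilde X_j)$, where $\tilde X_j$ is a simple ``agent'' such as a constant. Under squared loss, their agent-X importance is $\psi_j=\psi_j(f^*)$, where
\begin{equation}\label{eq:psi}
\psi_j(g)=E\{g(X)-g(X^j)\}^2 .
\end{equation}
Their procedure, MAS, controls the FDR asymptotically. The sufficient conditions include an estimation error of $o_p\{(n\log p)^{-1/4}\}$, in a norm that also governs the risk at the modified inputs, and a diverging number of variables with $\psi_j\gg(\log p/n)^{1/2}$.

This leaves three questions. The first is whether the rate is needed. It cannot be checked, and even the standard lasso bound delivers it only when $p_1\ll n^{1/2}$. The second is whether a single fit can be trusted on the basis of its accuracy on real data, given the known extrapolation failures of such measures~\cite{Hooker}. The third is how much signal any method must give up for not knowing the law of $X$.

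\subsection{Main ideas and contributions}

Our answer to all three is a trade-off of the form
\[
\text{FDR level}\ \times\ \text{total importance of the missed variables}\ \asymp\ \text{prediction error}.
\]
The upper bound is attained by a procedure that we call Budgeted Agent-X Selection (BAS). The results have four parts.

\begin{itemize}
\item[1.] \emph{A budget for null importance}. Instead of making each null statistic nearly unbiased, we show that all nulls draw on one common allowance. If $\hat f$ has bounded interaction order and excess risk $r$, then $\sum_{j\in\cH_0}\psi_j(\hat f)\le\Lambda r$. The constant $\Lambda$ is free of $p$, the regression function is arbitrary, and $r$ is measured on the data distribution.

\item[2.] \emph{Water-filling threshold}. Given any nonnegative scores whose null total has mean at most $\kappa$, a randomized threshold controls the FDR at level $\alpha$ and discards a total score of at most $\kappa/\alpha$. Together with the budget, this gives finite-sample error and power bounds with no convergence rate and no minimum signal strength (Theorem~\ref{thm:main}).

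\item[3.] \emph{Validity for every learner}. The excess risk is at most the test error, which is observable. For covariates with a Gaussian noise component, this yields FDR control with no assumption on the learner or on the law of $Y$ given $X$ (Theorem~\ref{thm:any}).

\item[4.] \emph{Optimality}. A lower bound matches Theorem~\ref{thm:main} in order and Theorem~\ref{thm:any} in its exact constant (Theorem~\ref{thm:lower}). It also shows that FDR-controlled discovery can succeed where each individual hypothesis is untestable.
\end{itemize}

Several ingredients have precedents. Counting false selections from an $\ell_2$ error bound is familiar for the thresholded lasso~\cite{vdG}. Armstrong et al.~\cite{AKP} and Armstrong~\cite{Armstrong} showed that controlling bias or size on average can replace coordinatewise control. Our budget rests on the Hoeffding decomposition and the mean dimension identity~\cite{ES,LO}, applied conditionally on an unobserved variable. Karakulev and Singh~\cite{KS} proved a dimension-free stability bound for Shapley importance under prediction error. Their estimators use a known covariate law, and under dependence their measure need not vanish on $\cH_0$. Up to scaling, our scores are compound e-values~\cite{IWR}, and our threshold enlarges the e-BH rule~\cite{WR} and its uniformly randomized form~\cite{XR}. The lower bound combines the encoding idea of Shah and Peters~\cite{SP} with a latent factor calculation of the kind used in multi-treatment sensitivity analysis~\cite{ZDF}.

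Section~\ref{sec:method} describes the procedure and Section~\ref{sec:theory} states the main results. Section~\ref{sec:ext} uses additional structure to cover interactions of any order. Proofs are in the appendices.

\section{Budgeted Selection with Agent-X Importance}\label{sec:method}

Throughout, $\hat f$ is trained on separate data, on which we condition. We observe $n$ further independent copies $(Y_i,X_i)$ of $(Y,X)$. Whenever $f^*$ or the excess risk
\[
r=E\{\hat f(X)-f^*(X)\}^2
\]
appears, we assume that $Y$ and $\hat f(X)$ are square integrable.

\subsection{Importance scores}

The agent $\tilde X_j$ is generated from $X_j$ and external randomness. It may be a constant, an independent draw, or a shift of $X_j$. The \emph{importance score} is
\begin{equation}\label{eq:z1}
z_j=\frac1n\sum_{i=1}^n\{\hat f(X_i)-\hat f(X_i^j)\}^2 ,
\end{equation}
which is unbiased for $\psi_j(\hat f)$. We use it for fits of bounded order. A function has \emph{order at most $d$} if it is a finite sum of square-integrable functions of at most $d$ covariates each. Linear and additive fits have order one. Forests and boosted ensembles of depth-$d$ trees have order at most $d$, as do linear stacks of all these.

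\subsection{Slope scores for arbitrary learners}

For $0<\lambda<\bar\lambda\le\infty$, let $\cP(\lambda,\bar\lambda)$ be the class of laws of $(Y,X)$ under which $X$ can be represented as
\begin{equation}\label{eq:floor}
X=W+\lambda^{1/2}G,\qquad G\sim\cN(0,I_p),\quad G\indep W,
\end{equation}
and, if $\bar\lambda<\infty$, $E(XX^\T)\preceq\bar\lambda I_p$. The law of $W$ is otherwise arbitrary, and so is the law of $Y$ given $X$. The class contains all centered Gaussian designs with spectrum in $[\lambda,\bar\lambda]$. We set $1/\infty=0$.

Put $b=\log n$ and $h=1/\log n$, and take the agent $\tilde X_j=X_j+h$. The \emph{average slope} of $g$ is
\[
\tau_j(g)=E\{g(X^j)-g(X)\}/h ,
\]
and $\tau_j=\tau_j(f^*)$. In a linear model, $\tau_j$ is the $j$th coefficient and $\psi_j=h^2\tau_j^2$.

Let $\bar Y$ and $\bar f$ denote $Y$ and $\hat f$ clipped to $[-b,b]$, and define
\begin{equation}\label{eq:T}
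T_j=\{\bar f(X^j)-\bar f(X)\}/h+X_j\{\bar Y-\bar f(X)\}/\bar\lambda .
\end{equation}
The second term is the usual debiasing correction~\cite{CNS}, with the crude weight $X_j/\bar\lambda$ in place of an estimated one. Form $K=\lceil8\log(np)\rceil$ disjoint groups of $\lfloor n/K\rfloor$ observations, and let $\hat\mu_j$ be a median of the $K$ group means of $T_j$. The \emph{slope score} is
\begin{equation}\label{eq:z2}
z_j=(|\hat\mu_j|-w)_+^2,\qquad w=4b\,(h^{-1}+\bar\lambda^{-1/2})\lfloor n/K\rfloor^{-1/2}.
\end{equation}

\subsection{Water-filling threshold}

Given nonnegative scores and a number $c>0$, draw $U\sim\mathrm{Unif}(0,1)$ independently of everything else and select
\begin{equation}\label{eq:rule}
\cA=\Big\{j\in[p]:\ \sum_{k=1}^p\min(z_k,z_j)>cU\Big\}.
\end{equation}
If a volume $cU$ of water fills $p$ connected columns of heights $z_1,\ldots,z_p$, then $\cA$ consists of the columns that are not full.

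\begin{lemma}\label{lem:water}
For every $z\in[0,\infty)^p$, $c>0$ and $N\subseteq[p]$, the rule \eqref{eq:rule} satisfies
\[
E_U\left(\frac{|\cA\cap N|}{1\vee|\cA|}\right)\le\frac1c\sum_{j\in N}z_j
\qquad\text{and}\qquad
\sum_{j\notin\cA}z_j\le cU .
\]
\end{lemma}

For comparison, e-BH selects the $k$ largest scores, where $k$ is maximal subject to the $k$th largest being at least $c/k$. Its selection is contained in \eqref{eq:rule}. It satisfies the first inequality, but in the second it gives only $c(1+\log p)$. This loss is real: for $z_k=c/(2k)$, e-BH selects nothing.

\subsection{BAS algorithm}

It remains to choose $c$. If the null scores are believed to total at most $\kappa$, we take $c=\kappa/\alpha$. To avoid any belief about the learner, we can instead calibrate $c$ by the following upper confidence bound on the test error:
\begin{equation}\label{eq:V}
\hat V=\frac1n\sum_{i=1}^n\{\bar Y_i-\bar f(X_i)\}^2+4b^2\Big(\frac{\log n}{2n}\Big)^{1/2}.
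\end{equation}
Algorithm~\ref{alg} uses one fit, $n(p+1)$ evaluations of that fit, and a sort.

\begin{algorithm}[htbp]
\small
\caption{\quad Budgeted Agent-X Selection (BAS)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A fit $\hat f$, held-out data, agents $\tilde X_j$, and a level $\alpha$;
\STATE Compute the importance scores \eqref{eq:z1} or the slope scores \eqref{eq:z2};
\STATE Set $c=\kappa/\alpha$, or compute $c$ from $\hat V$ as in Theorem~\ref{thm:main}(c) or Theorem~\ref{thm:any};
\STATE Draw $U\sim\mathrm{Unif}(0,1)$;
\RETURN The set $\cA$ in \eqref{eq:rule}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{FDR control and missed importance}

We begin with the importance scores. Latent variables take values in standard Borel spaces.

\begin{assumption}[Dependence]\label{a:dep}
The set $[p]$ can be partitioned into $q$ blocks with the following property. For each block $\cB$, there is a random element $W$ that determines $X_{-\cB}$, and given which the variables $X_j$, $j\in\cB$, are independent.
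\end{assumption}

With $q=1$, this covers latent class models, nonlinear factor models and hidden Markov models; it is the structure considered in~\cite{WB}. A Markov random field of maximal degree $\Delta$ satisfies it with $q=\Delta+1$, by coloring the graph and taking $W=X_{-\cB}$. Neither $W$ nor the partition has to be known or estimated.

\begin{assumption}[Overlap]\label{a:over}
For each block $\cB$ and $j\in\cB$, the conditional law of $\tilde X_j$ given $W$ has a density $\omega_j\le\bar\omega$ with respect to that of $X_j$.
\end{assumption}

For discrete covariates and a constant agent $a$, this says that $\P(X_j=a\mid W)\ge1/\bar\omega$. For covariates with independent Laplace noise of unit scale and the agent $X_j+1$, it holds with $\bar\omega=e$.

\begin{assumption}[Learner]\label{a:order}
The fit $\hat f$ has order at most $d$.
\end{assumption}

The user can enforce this assumption, for example by limiting tree depth. It says nothing about accuracy. Put $\Lambda=qd(1+\bar\omega^{1/2})^2$.

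\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:dep}--\ref{a:order} hold, and use the scores \eqref{eq:z1}.
\begin{itemize}
\item[(a)] With $c=\kappa/\alpha$, we have $\FDR\le\alpha\Lambda r/\kappa$ for all $n$, $p$ and $f^*$.
\item[(b)] If, in addition, $f^*$ has order at most $d$ and $|\hat f(X)-\hat f(X^j)|\le B$ for all $j$, then
\[
E\Big(\sum_{j\notin\cA}\psi_j\Big)\le\frac{2\kappa}{\alpha}+2\Lambda r+\frac{2B^2p_1}{n}.
\]
\item[(c)] Suppose that $|Y|$ and $|\hat f|$ are bounded by a known constant, which is used as $b$ in \eqref{eq:V}, and that $n>1/\alpha$. With $c=\Lambda\hat V/(\alpha-1/n)$, we have $\FDR\le\alpha$ whatever the value of $r$.
\end{itemize}
\end{theorem}

If $r\le\bar r$, then $\kappa=\Lambda\bar r$ gives $\FDR\le\alpha$, and the expected missed importance is at most $4\Lambda\bar r/\alpha+2B^2p_1/n$. Take $\Lambda$ and $B$ to be bounded. A vanishing fraction of the signals is then missed as soon as
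\[
\min_{j\in\cH_1}\psi_j\gg\frac{\bar r}{\alpha p_1}+\frac1n .
\]
The error of the learner is thus divided among the signals, and each of them may be far smaller than that error. Consistency alone is enough for validity. For any fixed $\kappa$, $r\to0$ implies $\FDR\to0$, and if $p_1=o(n)$, the expected missed importance is at most $2\kappa/\alpha+o(1)$.

\begin{remark}
At the rate assumed for MAS, one may take $\kappa=n^{-1/2}$. If $p_1=O(n^{1/2})$, all the missed variables together then have expected importance $O(n^{-1/2})$, which is less than that of one strong signal in~\cite{MAS}. The two sets of assumptions are not nested. MAS allows a constant agent for a continuous covariate by assuming accuracy at the modified inputs. We treat assumptions of that kind in Section~\ref{sec:extrap}.
\end{remark}

\subsection{FDR control for arbitrary learners}

We now drop all conditions on the learner and on the response. Define
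\[
\Gamma=\frac1\lambda-\frac1{\bar\lambda},\qquad
\Gamma_h=\frac{\exp(h^2/\lambda)-1}{h^2}-\frac1{\bar\lambda},
\]
so that $\Gamma_h\to\Gamma$ as $n\to\infty$.

\begin{theorem}\label{thm:any}
Let $n>2/\alpha$ and $n\ge K$. Use the scores \eqref{eq:z2} with $c=\Gamma_h\hat V/(\alpha-2/n)$.
\begin{itemize}
\item[(a)] For every law in $\cP(\lambda,\bar\lambda)$ and every measurable $\hat f$, we have $\FDR\le\alpha$.
\item[(b)] Consider a sequence of laws in $\cP(\lambda,\bar\lambda)$ and fits such that $E(Y^4)$ is bounded, $E\{\Var(Y\mid X)\}\to\sigma^2>0$, $r\to0$, and $(p_1\vee1)\log(np)(\log n)^4=o(n)$. Then
\[
\sum_{j\notin\cA}\tau_j^2\le U\,\frac{\Gamma\sigma^2}{\alpha}+o_p(1).
\]
In particular, for every $x>0$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\ \P\Big(\sum_{j\notin\cA}\tau_j^2\ge x\Big)\le\Big(1-\frac{\alpha x}{\Gamma\sigma^2}\Big)_+ .
\end{equation}
\end{itemize}
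\end{theorem}

As with knockoffs, a poor learner can cost power but cannot cost validity. Here, however, only the two numbers $\lambda$ and $\bar\lambda$ are known about $X$. The constant $\Gamma$ measures the remaining ignorance. It vanishes as $\bar\lambda\downarrow\lambda$, when the class shrinks to the known design $\cN(0,\lambda I_p)$, and it equals $1/\lambda$ when $W$ is unrestricted.

\subsection{Optimality of the trade-off}

A \emph{procedure} is any randomized map from $n$ observations and a function $\hat f$ to a subset of $[p]$. For a class $\cC$ of laws, call it \emph{$(\cC,\bar r)$-valid} if $\FDR\le\alpha$ whenever the law is in $\cC$ and $\hat f$ has excess risk at most $\bar r$. Define $(\cC,\bar r)$-valid level-$\alpha$ tests in the same way. A procedure that is valid for every learner is valid for every $\bar r$.

We consider two models, each with a class $\cC$ and a constant $\gamma$. In both, $f^*(x)=\theta\sum_{j\le s}x_j$.
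\begin{itemize}
\item[(M1)] $X\sim\cN(0,vI_p)$ and $Y=f^*(X)+\sigma\varepsilon$, with independent $\varepsilon\sim\cN(0,1)$ and fixed $v\in(\lambda,\bar\lambda)$. Here $\cC=\cP(\lambda,\bar\lambda)$ and $\gamma=1/\lambda-1/v$, and we require $\bar r\le\sigma^2$.
\item[(M2)] $X$ is uniform on $\{-1,1\}^p$ and $Y=2\theta\sum_{j\le s}X_j\eta_j$, where the $\eta_j$ are independent signs with mean $1/2$, independent of $X$. Here $\cC$ consists of the laws satisfying Assumptions~\ref{a:dep}--\ref{a:over} with $q=1$, $\tilde X_j=1$ and $\bar\omega=4$, and $\gamma=1/3$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $n,p,s\to\infty$ with $s\le p$ and $\log n=o(p)$; the number $\bar r>0$ may depend on $n$. Let the data follow (M1) or (M2), and let the exact regression function be supplied as $\hat f$.
\begin{itemize}
\item[(a)] If $s\theta^2=t\gamma\bar r/\alpha$ for a fixed $t\in[\alpha,1)$, every $(\cC,\bar r)$-valid procedure satisfies
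\[
\liminf_{n\to\infty}\ \P(\cA=\emptyset)\ge1-t .
\]
\item[(b)] If $\theta^2\le\gamma\bar r/2$, every $(\cC,\bar r)$-valid test of $Y\indep X_1\mid X_{-1}$ has power at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

The theorem has three consequences.

\emph{The bound \eqref{eq:upper} is exact.} Fix $x\in[\Gamma\sigma^2,\Gamma\sigma^2/\alpha)$, and take (M1) with $\bar r=\sigma^2$, $s\theta^2=x$ and $v$ close to $\bar\lambda$. Every procedure that is valid on $\cP(\lambda,\bar\lambda)$ has
\[
\liminf_{n\to\infty}\ \P\Big(\sum_{j\notin\cA}\tau_j^2\ge x\Big)\ge1-\frac{\alpha x}{\gamma\sigma^2},
\]
and $\gamma\uparrow\Gamma$ as $v\uparrow\bar\lambda$. These models satisfy the conditions of Theorem~\ref{thm:any}(b) when, for example, $p=n$ and $s=\lfloor n^{1/2}\rfloor$. Hence one procedure attains the asymptotic minimax tail probability at every such $x$.

\emph{The order $\bar r/\alpha$ in Theorem~\ref{thm:main} is optimal.} In (M2), $\psi_j=2\theta^2$ for $j\le s$. For $\alpha\le1/2$, the choice $t=1/2$ shows that every valid procedure has expected missed importance at least $\{1-o(1)\}\bar r/(6\alpha)$.

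\emph{Discovery can be possible when testing is not.} Take (M1) with $\bar r=\sigma^2$ and $s\theta^2=100\,\Gamma\sigma^2/\alpha$, and with $p$ and $s$ as above. Since $\theta\to0$, no valid test of any one signal has asymptotic power above its level. Nevertheless, BAS with any consistent learner finds a fraction at least $0.99-o_p(1)$ of the signals, and it controls the FDR over the whole class.

\subsection{Analysis of the null budget}

The following inequality is the basis of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:budget}
Under Assumptions~\ref{a:dep}--\ref{a:order}, $\sum_{j\in\cH_0}\psi_j(\hat f)\le\Lambda r$ for every $f^*$. Moreover, $\sum_{j=1}^p\psi_j(g)\le\Lambda E\{g(X)^2\}$ for every $g$ of order at most $d$.
\end{proposition}

The factor $d$ cannot be removed from this inequality. For independent fair signs, $\tilde X_j=1$, $Y=0$ and $\hat f(x)=x_1\cdots x_d$, the left side is $2d$ and $r=1$.

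\begin{remark}\label{rem:gauss}
Under \eqref{eq:floor}, a shift agent has an unbounded density ratio, but the shift $\lambda^{1/2}$ has $E(\omega_j^2)=e$. If Assumption~\ref{a:over} is weakened to $E(\omega_j^2)\le\bar\omega$, Proposition~\ref{prop:budget} holds with $\{E|g(X)-g(X^j)|\}^2$ in place of $\psi_j(g)$. For $g=\hat f$, a nonnegative unbiased estimate of this quantity is the average of $|\hat f(X_i)-\hat f(X_i^j)|\,|\hat f(X_l)-\hat f(X_l^j)|$ over $i\ne l$. With that score, Theorem~\ref{thm:main}(a) and (c) also cover tree ensembles on Gaussian designs.
\end{remark}

\section{Structure-Powered Enhancement}\label{sec:ext}

Theorem~\ref{thm:main}(b) restricts the order of $f^*$, and Theorem~\ref{thm:any}(b) measures only average slopes. Each of the next three results uses additional structure to cover interactions of any order. We take $c=\kappa/\alpha$ throughout.

\subsection{Weakly dependent covariates}

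For $D\subseteq[p]$, let $\varphi_D(g)=E[\Var\{g(X)\mid X_{-D}\}]$. Then $\varphi_D(f^*)$ is the increase in optimal prediction risk when all the variables in $D$ are dropped, a group version of leave-one-covariate-out importance~\cite{LOCO}.

\begin{proposition}\label{prop:loco}
Suppose that Assumptions~\ref{a:dep}--\ref{a:order} hold, that the agents are independent of $X$, and that $|\hat f(X)-\hat f(X^j)|\le B$. Suppose also that $\varphi_D(g)\le C\sum_{j\in D}\varphi_{\{j\}}(g)$ for all $D$ and $g$. With the scores \eqref{eq:z1}, every $f^*$ satisfies
\[
E\{\varphi_{\cA^c}(f^*)\}\le2r+2C\big(\kappa/\alpha+\Lambda r+B^2p_1/n\big).
\]
\end{proposition}

The added condition is an approximate Efron--Stein inequality, which holds with $C=1$ under independence. The procedure does not use it. The conclusion is that the selected variables are nearly sufficient for prediction.

\subsection{Smooth learners}

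Call $g$ \emph{smooth} if it is twice continuously differentiable and it and its first two derivatives are square integrable. Let $H(g)=E\|\nabla^2g(X)\|_F^2$. For smooth fits, including suitable neural networks, curvature replaces order.

\begin{proposition}\label{prop:smooth}
Suppose that \eqref{eq:floor} holds and $\hat f$ is smooth, and use $z_j=n^{-1}\sum_i\{\partial_j\hat f(X_i)\}^2$. For every $f^*$,
\[
\FDR\le\frac{\alpha}{\kappa}\Big[\frac r\lambda+\{rH(\hat f)\}^{1/2}\Big].
\]
If $f^*$ is also smooth and $|\partial_j\hat f|\le B$ for all $j$, then
\[
E\sum_{j\notin\cA}E\{\partial_jf^*(X)\}^2\le\frac{2\kappa}{\alpha}+\frac{2r}{\lambda}+2\{rH(\hat f-f^*)\}^{1/2}+\frac{2B^2p_1}{n}.
\]
\end{proposition}

\subsection{Learners that extrapolate}\label{sec:extrap}

Suppose now that the fit remains accurate when many agents are substituted at once. Assumptions~\ref{a:dep}--\ref{a:order} can then be dropped, and the factor $\Lambda$ disappears.

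Form $X^\circ$ by replacing each $X_j$ by its agent independently with a fixed probability. The agents are generated independently, so $X^\circ$ has independent coordinates given $X$. Define the group agent-X importance
\[
\Psi_D(g)=E[\Var\{g(X^\circ)\mid X,X^\circ_{-D}\}].
\]
For nonempty $S\subseteq[p]$, let $a_S$ be the variance of the $S$-component in the Hoeffding decomposition of $\hat f(X^\circ)$ given $X=X_i$, averaged over $i$. Divide each $a_S$ into nonnegative shares for the members of $S$, and let $z_j$ be the total received by $j$. Equal shares would give Shapley effects~\cite{Owen}. We instead choose the shares to minimize $\sum_jz_j^2$, which gives Fujishige's lexicographically optimal base~\cite{Fujishige}.

\begin{proposition}\label{prop:extrap}
Suppose that $|\hat f|\le B$ and that a version of $f^*$ depends on $x_{\cH_1}$ only. For that version, let $r^\circ=E\{\hat f(X^\circ)-f^*(X^\circ)\}^2$. With the scores just defined,
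\[
\FDR\le\alpha r^\circ/\kappa,\qquad
E\{\Psi_{\cA^c}(f^*)\}\le2\kappa/\alpha+2r^\circ+3B^2p_1/n .
\]
\end{proposition}

This applies, for instance, to constant agents and a learner that is consistent in supremum norm. It is a statistical statement; we do not address the computation of these scores.

\section{Concluding Remarks}

A single fit supports finite-sample FDR control without an estimate of the covariate distribution. The cost is a loss of total importance proportional to the prediction error divided by $\alpha$. Theorem~\ref{thm:lower} shows that this cost is set by the error that the analyst can guarantee, even when the fit happens to be perfect. In particular, full power without any accuracy assumption requires a large signal-to-noise ratio in the worst case.

Several questions remain. The exact constant is established for average slopes, and we do not know whether every procedure must pay the factor $qd$ in Theorem~\ref{thm:main}. We have no power guarantee that covers all interactions for an unrestricted learner without an extrapolation assumption. The structural constants must be supplied by the analyst, so reporting the selection over a range of values would be prudent. Finally, the FDR is averaged over $U$, and the practical performance of BAS and of its deterministic e-BH variant has yet to be studied.

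\appendix

\section{Water-Filling Threshold}

\begin{proof}[Proof of Lemma~\ref{lem:water}]
Let $F(t)=\sum_k\min(z_k,t)$ and $R(t)=|\{k:z_k>t\}|$. On $[0,\max_kz_k]$, the function $F$ is piecewise linear and strictly increasing, with slope $R$. If $cU=F(t)$ for some $t$ in this interval, then $\cA=\{k:z_k>t\}$. If $cU>F(\max_kz_k)$, then $\cA$ is empty. The density of $cU$ is at most $1/c$, so the substitution $cU=F(t)$ gives
\[
E_U\left\{\frac{\1(j\in\cA)}{1\vee|\cA|}\right\}\le\frac1c\int_0^{z_j}\frac{F'(t)}{R(t)}\,dt=\frac{z_j}{c}.
\]
Summing over $j\in N$ proves the first claim. If $\cA\ne[p]$, let $j$ have the largest score outside $\cA$. Then $\sum_{k\notin\cA}z_k\le F(z_j)\le cU$.
\end{proof}

\section{Null Budget}

We use the Hoeffding decomposition~\cite{ES} in the following form. A square-integrable function $g$ of independent variables is an orthogonal sum $\sum_Sg_S$, where $g_S$ depends only on the variables in $S$ and integrates to zero in each of them. The map $g\mapsto g_S$ is linear, and the expected variance of $g$ given the variables outside $D$ is $\sum_{S\cap D\ne\emptyset}E(g_S^2)$.

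\begin{proof}[Proof of Proposition~\ref{prop:budget} and Remark~\ref{rem:gauss}]
Fix a block $\cB$ and its latent variable $W$. For $j\in\cB$, put $m_j=E\{g(X)\mid W,X_{-j}\}$ and $I_j(g)=E\{g(X)-m_j\}^2$. Given $W$, the pair $(X_j,\tilde X_j)$ is independent of $X_{-j}$. Therefore
\[
E\{g(X^j)-m_j\}^2=E[\omega_j\{g(X)-m_j\}^2]\le\bar\omega I_j(g),
\]
and the triangle inequality gives
\begin{equation}\label{eq:one}
\psi_j(g)\le(1+\bar\omega^{1/2})^2I_j(g).
\end{equation}
If only $E(\omega_j^2)\le\bar\omega$ is assumed, then $E|g(X^j)-m_j|=E\{\omega_j|g(X)-m_j|\}\le\{\bar\omega I_j(g)\}^{1/2}$. So \eqref{eq:one} holds with $\{E|g(X)-g(X^j)|\}^2$ on the left.

Apply the Hoeffding decomposition to $X_\cB$, conditionally on $W$. Then $I_j(g)=\sum_{S\ni j}E(g_S^2)$, where $S$ ranges over subsets of $\cB$. If $g$ has order at most $d$, then $g_S=0$ for $|S|>d$. Hence, for every $D\subseteq\cB$,
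\begin{equation}\label{eq:two}
\sum_{j\in D}I_j(g)=\sum_S|S\cap D|\,E(g_S^2)\le d\sum_{S\cap D\ne\emptyset}E(g_S^2).
\end{equation}
Taking $D=\cB$, using \eqref{eq:one}, and summing over the $q$ blocks proves the second claim.

For $j\in\cH_0\cap\cB$, we have $f^*(X)=E(Y\mid X_{-j})$ almost surely. So $I_j(f^*)=0$, and $f^*_S=0$ for every $S\ni j$. Thus $\hat f_S=(\hat f-f^*)_S$ whenever $S$ meets $\cH_0$. For $g=\hat f$ and $D=\cH_0\cap\cB$, the right side of \eqref{eq:two} is therefore at most $dr$. This proves the first claim. By \eqref{eq:one}, we also have $\psi_j=0$ for $j\in\cH_0$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:water} and Proposition~\ref{prop:budget},
\[
\FDR\le\frac\alpha\kappa\sum_{j\in\cH_0}E(z_j)=\frac\alpha\kappa\sum_{j\in\cH_0}\psi_j(\hat f)\le\frac{\alpha\Lambda r}{\kappa}.
\]
This is (a).

For (b), write $y_j=\psi_j(\hat f)$. The summands of $z_j$ lie in $[0,B^2]$, so $\Var(z_j)\le B^2y_j/n$. If $y_j>0$, then
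\[
y_j\le y_j+z_j^2/y_j=2z_j+(z_j-y_j)^2/y_j .
\]
Sum this over $j\in\cH_1\setminus\cA$, and extend the sum of the last term to all $j\in\cH_1$ with $y_j>0$. Lemma~\ref{lem:water} and $E(U)=1/2$ give
\begin{equation}\label{eq:missed}
E\sum_{j\in\cH_1\setminus\cA}\psi_j(\hat f)\le\kappa/\alpha+B^2p_1/n .
\end{equation}
Now $\psi_j=0$ on $\cH_0$, and $\psi_j\le2\psi_j(\hat f)+2\psi_j(\hat f-f^*)$. Since $\hat f-f^*$ has order at most $d$, Proposition~\ref{prop:budget} gives $\sum_j\psi_j(\hat f-f^*)\le\Lambda r$, and (b) follows.

For (c), clipping has no effect, and $r\le E\{Y-\hat f(X)\}^2$. The squared errors lie in $[0,4b^2]$, so Hoeffding's inequality gives $\P(\hat V<r)\le1/n$. If $r=0$, the null scores vanish almost surely and no null is selected. Otherwise, Lemma~\ref{lem:water}, applied conditionally on the data, yields
\[
\FDR\le\frac1n+\frac{\alpha-1/n}{\Lambda r}\sum_{j\in\cH_0}E(z_j)\le\alpha.
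\]
\qed

\subsection{Proof of Theorem~\ref{thm:any}}

We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_2^2=E\{g(X)^2\}$.

\Step{Step 1} (Joint bias bound). Define
\[
A_j=h^{-1}\big[\exp\{h\lambda^{-1/2}G_j-h^2/(2\lambda)\}-1\big].
\]
The exponential is the likelihood ratio for shifting $G_j$ by $h\lambda^{-1/2}$. Hence $\tau_j(g)=E\{A_jg(X)\}$ for every square-integrable $g$. The $A_j$ are independent and centered, with variance $\Gamma_h+1/\bar\lambda$. Since $A_j$ is independent of $X_{-j}$, we have $\tau_j(g)=0$ whenever $g(X)$ is almost surely a function of $X_{-j}$.

Put $L=A-X/\bar\lambda$. If $\bar\lambda<\infty$, taking $g(x)=x_k$ shows that $E(AX^\T)=I_p$, so
\[
E(LL^\T)=(\Gamma_h+1/\bar\lambda)I_p-(2/\bar\lambda)I_p+E(XX^\T)/\bar\lambda^2\preceq\Gamma_hI_p .
\]
The bound is immediate if $\bar\lambda=\infty$. Applying the Cauchy--Schwarz inequality to $u^\T L$ and $u^\T A$ for unit vectors $u$, we obtain
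\begin{equation}\label{eq:bessel}
\|E\{Lg(X)\}\|^2\le\Gamma_h\|g\|_2^2,\qquad\|\tau(g)\|^2\le(\Gamma_h+1/\bar\lambda)\|g\|_2^2 .
\end{equation}
Let $f_b(X)=E(\bar Y\mid X)$, $\mu_j=E(T_j)$ and $V=E\{\bar Y-\bar f(X)\}^2$. By \eqref{eq:T}, $\mu=\tau(f_b)+E[L\{\bar f(X)-f_b(X)\}]$. Consequently,
\begin{equation}\label{eq:bias}
\|\mu-\tau(f_b)\|^2\le\Gamma_h\|\bar f-f_b\|_2^2\le\Gamma_hV .
\end{equation}
For $j\in\cH_0$, we have $\bar Y\indep X_j\mid X_{-j}$, so $\tau_j(f_b)=0$. Therefore $\sum_{j\in\cH_0}\mu_j^2\le\Gamma_hV$.

\Step{Step 2} (Sampling error). We have $\{E(T_j^2)\}^{1/2}\le2b(h^{-1}+\bar\lambda^{-1/2})$. By Chebyshev's inequality, each group mean differs from $\mu_j$ by more than $w$ with probability at most $1/4$. If $|\hat\mu_j-\mu_j|>w$, at least half of the group means do so. By Hoeffding's inequality, this has probability at most $e^{-K/8}\le1/(np)$. The same inequality gives $\P(\hat V<V)\le1/n$. Thus the event
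\[
\cE=\Big\{\max_j|\hat\mu_j-\mu_j|\le w,\ \hat V\ge V\Big\}
\]
has probability at least $1-2/n$. On $\cE$, we have $z_j^{1/2}\le|\mu_j|\le z_j^{1/2}+2w$ for every $j$.

\Step{Step 3} (FDR control). On $\cE$,
\[
\sum_{j\in\cH_0}z_j\le\Gamma_hV\le\Gamma_h\hat V=(\alpha-2/n)c .
\]
Lemma~\ref{lem:water}, applied conditionally on the data, gives $\FDR\le\alpha-2/n+\P(\cE^c)\le\alpha$.

\Step{Step 4} (Missed importance). Since $\tau_j=0$ on $\cH_0$, the triangle inequality over $\cH_1\setminus\cA$ and Lemma~\ref{lem:water} give, on $\cE$,
\begin{equation}\label{eq:last}
\Big(\sum_{j\notin\cA}\tau_j^2\Big)^{1/2}\le(cU)^{1/2}+2wp_1^{1/2}+\|\mu-\tau(f^*)\| .
\end{equation}
The middle term tends to zero, because $w^2=O\{(\log n)^4\log(np)/n\}$.

Let $\delta^2=E(|Y|-b)_+^2\le E(Y^4)/b^2$, which tends to zero. By Jensen's inequality, both $f_b$ and the clipped version of $f^*$ are within $\delta$ of $f^*$ in $\|\cdot\|_2$. Clipping is a contraction, so $\|\bar f-f_b\|_2\le r^{1/2}+2\delta$. By \eqref{eq:bessel} and \eqref{eq:bias}, the last term of \eqref{eq:last} tends to zero.

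Finally, $V\le E\{Y-\hat f(X)\}^2=\sigma^2+o(1)$, and $\hat V=V+o_p(1)$ by Chebyshev's inequality. Hence $c\le\Gamma\sigma^2/\alpha+o_p(1)$, and (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $P$ be the law in (M1) or (M2), and let $\hat f(x)=\theta\sum_{j\le s}x_j$. Fix $\epsilon\in(0,1)$ and a nonempty set $N\subseteq[s]$ with
\begin{equation}\label{eq:N}
|N|\theta^2\le(1-\epsilon)\gamma\bar r .
\end{equation}
We construct laws that cannot be distinguished from $P$, under which the effect of the variables in $N$ is carried by a small set $J$ of coordinates. All the estimates below are uniform in $N$ and $J$.

\Step{Step 1} (Latent representation). In (M1), write $X_j=W_j+\lambda^{1/2}G_j$ with $W_j\sim\cN(0,v-\lambda)$, and let $\rho=1-\lambda/v$. Then $W_j\mid X\sim\cN(\rho X_j,\rho\lambda)$. In (M2), let $W_j=X_j\eta_j$ and $\rho=1/2$. Then $\P(X_j=W_j\mid W)=3/4$. In both cases the pairs $(W_j,X_j)$ are independent, identically distributed and centered, and
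\[
E(X_j-W_j/\rho)^2=1/\gamma .
\]
We claim that $P$ is also obtained by setting
\begin{equation}\label{eq:Y}
Y=\frac\theta\rho\sum_{j\in N}W_j+Y_0,
\end{equation}
where $Y_0$ is a function of $X_{[s]\setminus N}$ and fresh noise, with conditional mean $\theta\sum_{j\in[s]\setminus N}X_j$. In (M2), take $Y_0=2\theta\sum_{j\in[s]\setminus N}X_j\eta_j'$ with fresh copies $\eta_j'$ of $\eta_j$. In (M1), the first term of \eqref{eq:Y} has conditional law $\cN(\theta\sum_{j\in N}X_j,|N|\theta^2/\gamma)$ given $X$. So we may take
\[
Y_0=\theta\sum_{j\in[s]\setminus N}X_j+(\sigma^2-|N|\theta^2/\gamma)^{1/2}\varepsilon ,
\]
which is well defined by \eqref{eq:N} and $\bar r\le\sigma^2$.

\Step{Step 2} (Encoding the latent variable). Let $\ell(\cdot\mid W_j)$ be the conditional density of $X_j$, with respect to Lebesgue or counting measure, and let
\[
\beta=E\int\{\ell(x\mid W_1)\ell(x\mid W_2)\}^{1/2}dx .
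\]
In both models, $\beta$ is a constant in $(0,1)$. Put $m=\lceil\{p\log(np)\}^{1/2}\rceil$ and $M=\lfloor\beta^{-m/2}\rfloor$. Since $\log n=o(p)$, we have $m=o(p)$, and $M$ grows faster than every power of $np$.

Fix $J\subseteq[p]$ with $|J|=m$, and draw a codebook $W^{(1)},\ldots,W^{(M)}$ of independent copies of $W$. Given the codebook, define a law $Q$ of $(Y,X)$ as follows. Draw $I$ uniformly from $[M]$, and draw the $X_j$ independently from $\ell(\cdot\mid W_j^{(I)})$. Let $\hat I$ be the maximum likelihood estimate of $I$ based on $X_J$, with ties broken by index. Generate $Y$ from \eqref{eq:Y} with $W^{(\hat I)}$ in place of $W$.

Under $Q$, the response is a function of $X_J$, $X_{[s]\setminus N}$ and independent noise. So every index in
\[
N_J=\{N\cup([p]\setminus[s])\}\setminus J
\]
is null. By Markov's inequality for the square root of the likelihood ratio, a given wrong codeword is at least as likely as the true one with probability at most $\beta^m$. Averaging over the codebook, we obtain
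\begin{equation}\label{eq:decode}
E\{Q(\hat I\ne I)\}\le M\beta^m\le1/M .
\end{equation}

\Step{Step 3} (Indistinguishability). Draw the codebook and then $n$ observations from $Q$, with labels $I_1,\ldots,I_n$. Let $Y_i'$ be computed from the same noise as $Y_i$, but with $W^{(I_i)}$ in place of $W^{(\hat I_i)}$. By \eqref{eq:decode}, $Y_i'=Y_i$ for all $i$ except with probability $n/M$. The labels are distinct except with probability $\binom n2/M$. Given distinct labels, the pairs $(Y_i',X_i)$ are independent with law $P$, by Step 1. Hence the total variation distance satisfies
\begin{equation}\label{eq:TV}
\mathrm{TV}\{E(Q^{\otimes n}),P^{\otimes n}\}\le n^2/M\to0 .
\end{equation}

\Step{Step 4} (Membership and excess risk). In (M2), $Q\in\cC$ for every codebook, with $I$ as the latent variable. In (M1), \eqref{eq:floor} holds for every codebook, and
\[
E\|E_Q(XX^\T)-vI_p\|_F^2\le2p^2v^2/M\to0 .
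\]
Since $v<\bar\lambda$, we have $Q\in\cC$ with probability tending to one.

Let $f_Q^*$ be the regression function under $Q$, and put
\[
\zeta=|N|^{-1/2}\sum_{j\in N}(X_j-W_j^{(I)}/\rho),\qquad\xi_l=|N|^{-1/2}\sum_{j\in N}W_j^{(l)} .
\]
Then
\[
\hat f(X)-f_Q^*(X)=\theta|N|^{1/2}\{\zeta+(\xi_I-\xi_{\hat I})/\rho\}.
\]
The quantity $E_Q(\zeta^2)$ is an average of $M$ independent terms, one for each codeword. Each has mean $1/\gamma$ and bounded variance, because the normalized sum $\zeta$ has bounded fourth moment. So $E_Q(\zeta^2)=1/\gamma+o_p(1)$. The $\xi_l$ are sub-Gaussian with a fixed constant, so \eqref{eq:decode} gives
\[
E_Q(\xi_I-\xi_{\hat I})^2\le4\max_l\xi_l^2\cdot Q(\hat I\ne I)=O_p(M^{-1}\log M).
\]
The excess risk of $\hat f$ under $Q$ is therefore $|N|\theta^2\{1/\gamma+o_p(1)\}$. By \eqref{eq:N}, it is at most $\bar r$ with probability tending to one.

\Step{Step 5} (Conclusion). For (b), take $N=\{1\}$, $\epsilon=1/2$ and $J\not\ni1$. By Steps 2 and 4, a valid test rejects with probability at most $\alpha+o(1)$ under $E(Q^{\otimes n})$. By \eqref{eq:TV}, the same holds under $P^{\otimes n}$.

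For (a), take $|N|=\lfloor(1-\epsilon)\alpha s/t\rfloor$, which is at most $s$ and satisfies \eqref{eq:N}. The same argument shows that a valid procedure has
\[
E_P\left(\frac{|\cA\cap N_J|}{1\vee|\cA|}\right)\le\alpha+o(1),
\]
uniformly in $N$ and $J$. The law of $\cA$ under $P$ does not depend on $N$ or $J$. Average over independent uniform choices of $N\subseteq[s]$ and $J\subseteq[p]$ of the prescribed sizes. Each index belongs to $N_J$ with probability at least $(|N|/s)(1-m/p)$, which tends to $(1-\epsilon)\alpha/t$. Thus
\[
\limsup_{n\to\infty}\ \P(\cA\ne\emptyset)\le t/(1-\epsilon).
\]
Letting $\epsilon\downarrow0$ completes the proof. \qed

\subsection{Proof of other propositions}

\begin{proof}[Proof of Proposition~\ref{prop:loco}]
The variable $\hat f(X^j)$ is a function of $X_{-j}$ and independent noise, so $\varphi_{\{j\}}(\hat f)\le\psi_j(\hat f)$. Since $\varphi_D^{1/2}$ is a seminorm bounded by $\|\cdot\|_2$,
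\[
\varphi_{\cA^c}(f^*)\le2r+2\varphi_{\cA^c}(\hat f)\le2r+2C\sum_{j\notin\cA}\psi_j(\hat f).
\]
Bound the null terms by Proposition~\ref{prop:budget}. Bound the other terms by \eqref{eq:missed}, whose proof did not use the order of $f^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Given $W$, expand a smooth function $g(W+\lambda^{1/2}G)$ in the orthonormal Hermite polynomials of $G$, with coefficients $g_\nu$ indexed by multi-indices $\nu$. For $D\subseteq[p]$, let $k_\nu=\sum_{j\in D}\nu_j$. The differentiation rule for Hermite expansions gives
\[
\lambda\sum_{j\in D}\|\partial_jg\|_2^2=\sum_\nu k_\nu E(g_\nu^2),\qquad
\lambda^2\sum_{j,l\in D}\|\partial_j\partial_lg\|_2^2=\sum_\nu k_\nu(k_\nu-1)E(g_\nu^2).
\]
Let $a=\sum_{\nu:k_\nu\ge1}E(g_\nu^2)$. Since $k\le1+\{k(k-1)\}^{1/2}$ for $k\ge1$, the Cauchy--Schwarz inequality yields
\[
\sum_{j\in D}\|\partial_jg\|_2^2\le a/\lambda+\{aH(g)\}^{1/2}.
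\]
For $g=\hat f$ and $D=\cH_0$, we have $a\le r$, because $f^*_\nu=0$ whenever $\nu_j\ge1$ for a null $j$. For $g=\hat f-f^*$ and $D=[p]$, we again have $a\le r$. Use these two bounds in place of Proposition~\ref{prop:budget} in the proof of Theorem~\ref{thm:main}(a)--(b), with $\|\partial_jg\|_2^2$ in place of $\psi_j(g)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extrap}]
Let $\hat\Psi_D=\sum_{S\cap D\ne\emptyset}a_S$. For fixed $D$, this is an average of $n$ independent variables in $[0,B^2]$ with mean $\Psi_D(\hat f)$. Any division of the $a_S$ satisfies $\sum_{j\in D}z_j\le\hat\Psi_D$. Since $f^*$ does not involve $x_{\cH_0}$,
\[
E\sum_{j\in\cH_0}z_j\le\Psi_{\cH_0}(\hat f)=\Psi_{\cH_0}(\hat f-f^*)\le r^\circ .
\]
The FDR bound follows from Lemma~\ref{lem:water}.

A minimizing division exists by compactness. It gives $a_S$ only to those members of $S$ whose score is smallest within $S$; otherwise a small transfer would decrease $\sum_jz_j^2$. Every score in $\cA^c$ is strictly smaller than every score in $\cA$. So each $S$ that meets $\cA^c$ gives all of $a_S$ to $\cA^c$, and
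\[
\hat\Psi_{\cA^c}=\sum_{j\notin\cA}z_j\le U\kappa/\alpha .
\]

If $\xi\in[0,B^2]$ has mean $\mu$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $E\exp\{(\mu-2\xi)/(2B^2)\}\le1$. Multiply over the $n$ observations, sum over the $2^{p_1}$ subsets of $\cH_1$, and apply Jensen's inequality. This gives
\[
E\max_{D\subseteq\cH_1}\{\Psi_D(\hat f)-2\hat\Psi_D\}\le2B^2p_1(\log2)/n .
\]
For $D=\cH_1\setminus\cA$, we have $\hat\Psi_D\le\hat\Psi_{\cA^c}$, so $E\{\Psi_D(\hat f)\}\le\kappa/\alpha+2B^2p_1(\log2)/n$. Finally, $\Psi_{\cA^c}(f^*)=\Psi_D(f^*)\le2\Psi_D(\hat f)+2r^\circ$, and $4\log2<3$.
\end{proof}

\end{document}
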